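\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mcut}{\textnormal{\textsc{MultC}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\T}{\mathsf{T}}

\title{Separating All Inequalities of Bounded Pitch over the Multicut Dominant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a graph $G$ on $n$ nodes and a set $S$ of terminal pairs, the multicut dominant $\Mcut(G,S)$ consists of the vectors that dominate a convex combination of multicuts. Chimani, Juhnke-Kubitzke, and Nover found star and tree facets of this polyhedron and separated those of a fixed size in polynomial time, provided that $G$ is a tree. They asked whether any of their classes can be separated in arbitrary graphs.

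We show that, in every graph, a linear relaxation of size $n^{O(p^7)}$ implies \emph{all} valid inequalities of pitch at most $p$, whatever their support. This includes every valid inequality with integer coefficients and right-hand side at most $p$. For fixed $p$, a point violating one of them can therefore be cut off in polynomial time. The known general constructions for covering problems give only quasi-polynomial size here. We also show that the size needed for the $(\ell,k)$-tree inequalities is $n^{\Theta(\ell)}$, and that a single relaxation of polynomial size implies the circular star inequalities of all sizes.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph on $n$ nodes and let $S\subseteq\binom V2$ be a set of \emph{terminal pairs}. An edge set is a \emph{multicut} if its removal disconnects every terminal pair. Finding a multicut of minimum weight is NP-hard for three pairs \cite{DJPSY} and also on stars \cite{GVY}. Cutting plane methods for this problem work with the \emph{multicut dominant} $\Mcut(G,S)$, the sum of $\R^E_{\ge0}$ and the convex hull of the incidence vectors of multicuts.

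Chimani, Juhnke-Kubitzke, and Nover \cite{CJN} constructed facets of $\Mcut(G,S)$ supported on stars, trees, and cycles. If $G$ is a tree and $\ell$ is fixed, they separate the subdivided $\ell$-star inequalities in time $n^{O(\ell)}$ and the subdivided $(\ell,k)$-tree inequalities in time $n^{O(\ell^2)}$ \cite[Corollaries 5.4 and 6.5]{CJN}. They ask for faster routines, and for a polynomial method that handles one of their classes in arbitrary graphs.

Following Bienstock and Zuckerberg \cite{BZ04}, an inequality $a^\T x\ge b$ with $a\ge0$ has \emph{pitch at most $p$} if any $p$ of its nonzero coefficients sum to at least $b$. This holds, for example, if $a$ is integral and $b\le p$. So star and tree inequalities of a fixed size have bounded pitch. The class is much larger, however. The cycle facets in \cite[Theorems 7.3 and 7.4]{CJN} have pitch $3$ and involve arbitrarily many terminal pairs.

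For set covering problems there are relaxations that imply all valid inequalities of a fixed pitch and have size polynomial in the number of covering constraints and variables \cite{BZ04,BZ18,Mas}. A multicut has to cover every path between a terminal pair. These relaxations are thus polynomial when $G$ is a tree, but exponential in general. Fiorini, Huynh, and Weltge \cite[Theorem 4]{FHW} replace the list of constraints by a monotone Boolean formula. For multicuts this gives size $n^{O(p\log n)}$, which is the best previous bound that we know. A better formula cannot make it polynomial, because monotone formulas for $s$-$t$-connectivity have size $n^{\Omega(\log n)}$ \cite{KW}.

\paragraph{Our Contribution.}
Our main result, Theorem~\ref{thm:main}, is that an explicit linear relaxation of size $n^{O(p^7)}$ implies every valid inequality of $\Mcut(G,S)$ of pitch at most $p$. Neither $G$, nor $S$, nor the support of the inequality is restricted. For fixed $p$ the whole class can therefore be separated in polynomial time.

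Here, \emph{separating} a class means that for a given point we either find a violated valid inequality or confirm that the point satisfies the entire class. As with the relaxations of \cite{BZ04,FHW}, and unlike with the enumeration in \cite{CJN}, the inequality found need not belong to the class.

Section~\ref{sec:prelim} defines the relaxation. In Section~\ref{sec:basic} we reduce the validity of an inequality for it to the existence of certificates for a labeling problem. Section~\ref{sec:construct} shows how to combine certificates over all labelings of a node set that may be arbitrarily large, as long as it is arranged in thin layers. We construct such sets in Section~\ref{sec:blocks} and prove the main theorem in Section~\ref{sec:pitch}. Section~\ref{sec:tree} returns to the inequalities of \cite{CJN}. For the $(\ell,k)$-tree inequalities we lower the exponent from $O(\ell^2)$ on trees to $O(\ell)$ on all graphs, and we show that no linear relaxation achieves $o(\ell)$.

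\paragraph{Related Techniques.}
Our relaxation is of Sherali--Adams type \cite{SA}. Such relaxations are known to be exact under bounded treewidth, see for example \cite{BO}, and Lemma~\ref{lem:dp} is a form of this fact. Starting from a small node set that meets all terminal paths is the compression step of the parameterized algorithms for multicut \cite{BDT,MR}. The blocks of Lemma~\ref{lem:blocks} are modeled on the bundles in undirected flow-augmentation \cite{KKPW}, and measuring progress by flow values is also common in that area. The lower bound in Section~\ref{sec:tree} adapts the entropy argument of \cite{CLRS}.

\section{Preliminaries}\label{sec:prelim}

Graphs are undirected, and a node set is \emph{connected} if it induces a connected subgraph. Every valid inequality $a^\T x\ge b$ of $\Mcut(G,S)$ has $a\ge0$. Its \emph{support graph} $\supp(a)$ is formed by the edges with $a_e>0$. For a statement $P$, we write $[P]$ for its truth value in $\{0,1\}$.

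\paragraph{The Relaxation.}
For $U\subseteq V$, let $\Pi(U)$ be the set of partitions of $U$ in which no class contains a terminal pair. For $d\ge2$, let $R_d(G,S)$ consist of all $x\in\R^E$ for which there are probability distributions $y_U$ on $\Pi(U)$, one for each $U\subseteq V$ with $|U|\le d$, such that
\begin{itemize}
\item for $U'\subseteq U$, the restriction to $U'$ of a partition drawn from $y_U$ has distribution $y_{U'}$, and
\item for $uv\in E$, the probability that $y_{\{u,v\}}$ separates $u$ from $v$ is at most $x_{uv}$.
\end{itemize}
These conditions form a linear system of size $n^{O(d)}$. The components left by a multicut form a partition in $\Pi(V)$. Hence $\Mcut(G,S)\subseteq R_d(G,S)\subseteq\R^E_{\ge0}$.

\paragraph{Local Functions.}
Consider real functions on a given set of partitions, or of labelings, of a node set. Such a function is \emph{$d$-local} if it depends only on the restriction of its argument to some fixed set of at most $d$ nodes. We write $f\succeq_d g$ if $f-g$ is a sum of nonnegative $d$-local functions. This relation is transitive and is preserved under nonnegative linear combinations.

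\begin{lem}\label{lem:dual}
Let $a\ge0$, and for $\pi\in\Pi(V)$ let $a(\pi)$ be the total weight of the edges between different classes of $\pi$. If $a(\cdot)\succeq_d b$ on $\Pi(V)$, then $a^\T x\ge b$ is valid for $R_d(G,S)$.
\end{lem}
\begin{proof}
Let $x\in R_d(G,S)$ with distributions $y_U$. For $Y\subseteq V$, let $\pi^Y\in\Pi(V)$ be the restriction of $\pi$ to $Y$, completed by singletons. For a function $f$ on $\Pi(V)$ put
\[
f_X(\pi)=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}f(\pi^Y),\qquad L(f)=\sum_{|X|\le d}\Ex_{y_X}f_X .
\]
This is well defined because $f_X$ depends only on the restriction to $X$, and $L$ is linear. Suppose that $f$ depends only on the restriction to $U$, where $|U|\le d$. Then $f_X=0$ for $X\not\subseteq U$, and $\sum_{X\subseteq U}f_X=f$. Thus $L(f)=\Ex_{y_U}f$. In particular, $L$ fixes constants and is nonnegative on nonnegative $d$-local functions. It follows that $a^\T x\ge L(a(\cdot))\ge b$.
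\end{proof}

\section{Basic Properties}\label{sec:basic}

We work with labelings instead of partitions, since they allow us to fix the state of single nodes.

\begin{defi}[instances]
An \emph{instance} $I$ consists of a graph with edge weights $a_e\ge1$, a finite set of labels containing $0$, a set $A$ of \emph{pinned} nodes with prescribed labels, and a set of \emph{constraints} $(s,t,i)$. The \emph{ends} $s\ne t$ of a constraint are nodes, taken in either order, and $i\ne0$ is a label. The constraint is \emph{violated} if both ends have label $i$. We require that the pinned nodes alone violate no constraint.

A labeling of the nodes is \emph{feasible} if it respects the prescribed labels and violates no constraint. Its \emph{cost} $c$ is the total weight of the bichromatic edges, and $\tau(I)$ is the minimum cost of a feasible labeling. We call $I$ \emph{$(d,b)$-certified} if $c\succeq_d b$ on the set of feasible labelings.
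\end{defi}

The next lemma links instances to $\Mcut(G,S)$. Let $a^\T x\ge b$ be valid for $\Mcut(G,S')$, where $S'\subseteq S$. Let $W\subseteq V$ meet every path in $\supp(a)$ between a pair of $S'$, and let it contain both ends of every edge with $0<a_e<1$. For $\sigma\in\Pi(W)$ define an instance $I^\sigma$ on $V$ as follows. Its edges are the edges of $\supp(a)$ not contained in $W$. Its labels are $0$ and the classes of $\sigma$, and each node of $W$ is pinned to its class. It has the constraint $(s,t,i)$ for every $\{s,t\}\in S'$ and every class $i$. Let $b^\sigma$ be $b$ minus the weight of the edges inside $W$ that join different classes of $\sigma$.

\begin{lem}\label{lem:transfer}
We have $\tau(I^\sigma)\ge b^\sigma$. If $d\ge2$ and every $I^\sigma$ is $(d,b^\sigma)$-certified, then $a^\T x\ge b$ is valid for $R_{d+|W|}(G,S)$.
\end{lem}
\begin{proof}
Take a feasible labeling. A monochromatic path in $\supp(a)$ between a pair of $S'$ would meet $W$, have a nonzero label, and violate a constraint. So the bichromatic edges of $G$, together with the edges of weight $0$, form a multicut for $S'$. This gives the first claim.

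Let $\pi\in\Pi(V)$ restrict to $\sigma$. Label each node $v$ with the class of $\sigma$ contained in its class of $\pi$, or with $0$ if there is none. The resulting labeling $\varphi_\pi$ is feasible, and the label of $v$ depends only on the restriction of $\pi$ to $W\cup\{v\}$. Moreover,
\[
a(\pi)-b=c(\varphi_\pi)-b^\sigma+\sum_e a_e\bigl([\pi\text{ separates the ends of }e]-[e\text{ is bichromatic}]\bigr),
\]
where $e$ ranges over the edges of $I^\sigma$ and each summand is nonnegative. Insert the certificate for $c-b^\sigma$, multiply by $[\pi\text{ restricts to }\sigma]$, and sum over $\sigma$. This gives $a(\cdot)\succeq_{d+|W|}b$, and Lemma~\ref{lem:dual} applies.
\end{proof}

From now on, $I$ is an arbitrary instance. If $Z$ is a set of unpinned nodes and $\rho$ is the restriction of a feasible labeling to $Z$, then $I_\rho$ denotes the instance in which $Z$ is additionally pinned according to $\rho$. Multiplying by indicator functions and summing, as above, gives the following.

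\begin{obs}\label{obs:cond}
If $f\succeq_d g$ on the feasible labelings of each $I_\rho$, then $f\succeq_{d+|Z|}g$ on those of $I$.
\end{obs}

A \emph{piece} of $I$ is the node set of a component of the subgraph induced by the unpinned nodes. An edge from a piece to a pinned node with label $i$ is an \emph{$i$-leg} of the piece. A piece is \emph{mixed} if it has legs with different labels, and \emph{plain} otherwise. A constraint $(s,t,i)$ is \emph{live} if each of its ends is pinned with label $i$ or lies in a piece with an $i$-leg. Otherwise it is \emph{dead}. Every live constraint has an unpinned end. A live constraint with no end in a mixed piece is \emph{loose}.

To \emph{clean} a labeling, replace the label of each unpinned node by $0$ unless it is the label of a leg of its piece.

\begin{obs}\label{obs:clean}
Cleaning acts on each node separately. It creates no bichromatic edge and no violated constraint, and its result violates no dead constraint. In particular, deleting dead constraints does not change $\tau(I)$.
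\end{obs}

Let $\lambda_i(I)$ be the minimum number of edges leaving a node set whose pinned nodes are exactly the nodes pinned with label $i$. For a piece $K$, let $\lambda_i(K)$ be the maximum number of edge-disjoint paths that start with an $i$-leg of $K$, run through $K$, and end with a leg of another label. By Menger's theorem, $\lambda_i(I)$ equals $\sum_K\lambda_i(K)$ plus the number of edges inside $A$ having exactly one end with label $i$. Put
\[
\Lambda(I)=\sum_i\lambda_i(I),\qquad
\mu(I)=\#\{\text{mixed pieces}\}+2\,\#\{\text{bichromatic edges inside }A\}.
\]
Each mixed piece and each bichromatic edge inside $A$ contributes at least $2$ to $\Lambda(I)$. So there are at most $\Lambda(I)/2$ mixed pieces, and $\mu(I)\le\Lambda(I)$.

\begin{lem}\label{lem:flow}
Every instance is $(2,\Lambda(I)/2)$-certified. An instance with a mixed piece or a live constraint is $(4,1)$-certified.
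\end{lem}
\begin{proof}
For a label $i$ and a path from $u$ to $v$, telescoping along the path gives
\[
\#\{\text{path edges with exactly one end labeled }i\}\succeq_2[u\text{ has label }i]-[v\text{ has label }i].
\]
Sum this over $\lambda_i(I)$ edge-disjoint paths and then over all $i$. Since the weights are at least $1$, we get $2c\succeq_2\Lambda(I)$. This also covers the case of a mixed piece.

Given a live constraint $(s,t,i)$, apply Observation~\ref{obs:cond} to its unpinned ends. One of them receives a label other than $i$, and it is joined by a path to a node pinned with label $i$.
\end{proof}

\begin{lem}\label{lem:dp}
Let $U_1,\dots,U_m$ be sets of at most $d$ unpinned nodes each. Assume that the sets containing any given node are consecutive, and that every constraint with both ends in $\bigcup_jU_j$ has both ends in one $U_j$. Let $f=\sum_jf_j$, where $f_j$ depends only on the labels in $U_j$. If $f\ge b$ on all feasible labelings, then $f\succeq_d b$.
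\end{lem}
\begin{proof}
Put $U_{m+1}=\emptyset$ and $g_0=0$. Let $g_j(\varphi)$ be the minimum of $f_1+\dots+f_j$ over the feasible labelings that agree with $\varphi$ on $U_j\cap U_{j+1}$. Use a minimizer for $g_{j-1}(\varphi)$ on $U_1\cup\dots\cup U_{j-1}$, use $\varphi$ on $U_j$, and give label $0$ to all other unpinned nodes. By the assumptions, this labeling is well defined and feasible. Hence $g_j\le g_{j-1}+f_j$. Now $f=g_m+\sum_j(g_{j-1}+f_j-g_j)$. The $j$-th summand is nonnegative and depends only on $U_j$, and $g_m$ is a constant that is at least $b$.
\end{proof}

We measure the effect of pinning by $\Lambda+\mu$. Let $I'$ arise from $I$ by pinning nodes and deleting constraints. We call $I'$ \emph{idle over $I$} if $\Lambda(I')=\Lambda(I)$ and $\mu(I')=\mu(I)$.

\begin{lem}\label{lem:idle}
We have $\mu(I')\ge\mu(I)$ and $\lambda_i(I')\ge\lambda_i(I)$ for all $i$. If $I'$ is idle over $I$, then the following hold.
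\begin{enumerate}[(i)]
\item Each mixed piece $K$ of $I$ contains exactly one mixed piece $K'$ of $I'$, its \emph{successor}, and $I'$ has no other mixed pieces.
\item If a path has no edge with both ends pinned in $I$ and avoids the mixed pieces of $I'$, then all of its nodes that are pinned in $I'$ have the same label.
\end{enumerate}
Moreover, pinning the unpinned ends of a loose constraint of $I$ never gives an instance that is idle over $I$.
\end{lem}
\begin{proof}
Every node set allowed in the definition of $\lambda_i(I')$ is allowed for $\lambda_i(I)$, so $\lambda_i$ does not decrease.

Consider a path with no edge pinned at both ends in $I$. Suppose that two of its nodes are pinned in $I'$ with different labels, and choose them with no pinned node in between. Then they are joined by a new bichromatic edge between pinned nodes, or the path between them runs through a mixed piece of $I'$.

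Every mixed piece $K$ of $I$ carries such a path between two of its legs. So $K$ contains a mixed piece of $I'$ or an end of a new bichromatic edge between pinned nodes. These objects are distinct for distinct $K$, and the edges count twice in $\mu$. Hence $\mu(I')\ge\mu(I)$. Equality forces (i) and excludes such new edges, which gives (ii).

Finally, when the ends of a loose constraint $(s,t,i)$ are pinned, one of them receives a label other than $i$. This end lay in a plain piece with an $i$-leg. If the new instance were idle, a path from that leg to this end would contradict (i) and (ii).
\end{proof}

\section{Constructing Certificates from Certificates}\label{sec:construct}

Observation~\ref{obs:cond} increases $d$ by $|Z|$, which is too much for the sets that we need to pin. For the following sets the increase does not depend on their size.

\begin{defi}[layered sets]
A set $Z$ of unpinned nodes is \emph{layered with width $w$} if the unpinned nodes can be partitioned into possibly empty \emph{layers} $V_0,\dots,V_m$ such that
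\begin{enumerate}[(L1)]
\item every edge between different layers has both ends in $Z$;
\item every constraint with two unpinned ends has them in equal or consecutive layers;
\item for each $j$, we have $|Z\cap V_j|\le w$, and at most $w$ edges join $V_0\cup\dots\cup V_j$ to $V_{j+1}\cup\dots\cup V_m$.
\end{enumerate}
\end{defi}

A set of at most $w$ unpinned nodes is layered with width $w$, using a single layer.

\begin{thm}[Pinning a layered set]\label{thm:layer}
Let $p\ge1$ and $d\ge4$ be integers and let $b\le p$. Assume that for all $b'\le b-1$, every instance with $\tau\ge b'$ is $(d,b')$-certified. Let $Z$ be layered with width $w$ in $I$, and let every instance $I_\rho$ obtained by pinning $Z$ be $(d,b)$-certified. Then $I$ is $(d+9pw,b)$-certified.
\end{thm}
\begin{proof}
We construct a function $\Psi$ of the labels $\rho$ on $Z$ and show that $c\succeq_{d+9pw}\Psi\succeq_{9pw}b$. Layers with an index outside $\{0,\dots,m\}$ are empty.

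Let $E_j$ be the set of edges with an end in $V_j\setminus Z$. By (L1), these edges lie inside $V_j\cup A$, so the sets $E_j$ are disjoint. Write $c=c_*+\sum_jc_j$, where $c_j$ is the cost on $E_j$ and $c_*$ is the cost on the edges inside $A\cup Z$. For an interval $J$ of indices put $c_J=\sum_{j\in J}c_j$.

Every piece of $I_\rho$ lies in a single layer. Call $j$ \emph{active} if $V_j$ contains a mixed piece of $I_\rho$ or an unpinned end of a live constraint of $I_\rho$. By (L1) and (L2), this depends only on the values of $\rho$ in the layers $j-1,j,j+1$. A \emph{run} is a maximal interval of active indices. It is \emph{long} if it has at least $3p$ elements, and \emph{short} otherwise. For active $j$, let $N(j)$ be the interval of active indices among $j-1,j,j+1$.

For an interval $J$, let $I_\rho[J]$ be the following part of $I_\rho$. Its nodes are $A$, the layers of $J$, and the nodes of $Z$ in the two layers next to $J$. Its edges are $\bigcup_{j\in J}E_j$, and it keeps the constraints with both ends among its nodes. Its cost function is $c_J$. Let $v_J$ be the largest number such that $I_\rho[J]$ is $(d,v_J)$-certified. The maximum exists because the sums of nonnegative $d$-local functions form a finitely generated cone. It depends only on the values of $\rho$ in $J$ and the two neighboring layers. The assumption of the theorem and Lemma~\ref{lem:flow} give
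\begin{equation}\label{eq:v}
v_J\ge\min\{\tau(I_\rho[J]),\,b-1\},\qquad v_J\ge1\ \text{ if $J\supseteq N(j)$ for an active $j$}.
\end{equation}
Define
\[
\Psi=c_*+\sum_{J\text{ short run}}v_J+\frac13\,\#\{j: j\text{ lies in a long run}\}.
\]

\emph{Step 1: $\Psi\ge b$ for every $\rho$.}
If there is a long run, then $\Psi\ge p\ge b$. So let all runs be short.

Take a feasible labeling of $I_\rho[J]$ for each run $J$ and clean it. Give each piece in an inactive layer the common label of its legs, or $0$ if it has no leg. The combined labeling is clean, so it violates no dead constraint of $I_\rho$. The unpinned ends of a live constraint lie in one run $J$, so this constraint belongs to $I_\rho[J]$ and is not violated either. Thus the combined labeling is feasible. It has no bichromatic edge in $E_j$ for inactive $j$. Therefore
\[
b\le\tau(I_\rho)\le c_*+\sum_{J\text{ run}}\tau(I_\rho[J]).
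\]
If $\tau(I_\rho[J])\le b-1$ for all runs, then $\Psi\ge b$ by \eqref{eq:v}. Otherwise some run $J$ has $v_J\ge b-1$. If there is another run, or if $c_*>0$, then $\Psi$ has a further term that is at least $1$, and we are done.

In the remaining case, $J$ is the only run and $c_*=0$. The construction above maps each feasible labeling $\varphi$ of $I_\rho[J]$, node by node, to a feasible labeling $\varphi'$ of $I_\rho$. Every edge that is bichromatic under $\varphi'$ belongs to $I_\rho[J]$ and is bichromatic under $\varphi$. Substituting $\varphi'$ in the certificate of $I_\rho$ gives $c_J(\varphi)\succeq_2c(\varphi')\succeq_d b$. Hence $v_J\ge b$.

\emph{Step 2: $c\succeq_{d+9pw}\Psi$.}
Let $Z_j=Z\cap(V_{j-3p}\cup\dots\cup V_{j+3p})$, so that $|Z_j|\le(6p+1)w$. The labels on $Z_j$ determine whether $j$ is active, whether it lies in a long run, and whether a short run $J$ starts at $j$. They also determine $N(j)$, this run $J$, and the instances $I_\rho[N(j)]$ and $I_\rho[J]$.

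For every run $J$ we have $\sum_{j\in J}c_{N(j)}=\sum_{j\in J}|N(j)|c_j$. Consequently,
\[
c-\Psi=\sum_{j\text{ inactive}}c_j+\sum_{J\text{ short run}}(c_J-v_J)
+\sum_{\substack{j\text{ in a}\\ \text{long run}}}\Bigl(\frac{c_{N(j)}-1}{3}+\frac{3-|N(j)|}{3}\,c_j\Bigr).
\]
Let $f_j$ be the term that belongs to the index $j$, where a short run belongs to its first index. Put $f_j=0$ if there is no such term. Once the labels on $Z_j$ are fixed, we have $f_j\succeq_d0$ by the definition of $v_J$ and by \eqref{eq:v}. Observation~\ref{obs:cond} gives $f_j\succeq_{d+|Z_j|}0$, and we sum over $j$.

\emph{Step 3: $\Psi\succeq_{9pw}b$.}
Let $U_j$ consist of $Z_j$ and the ends of the edges between $V_0\cup\dots\cup V_j$ and $V_{j+1}\cup\dots\cup V_m$. Then $U_j\subseteq Z$ and $|U_j|\le(6p+3)w\le9pw$. The sets containing a given node are consecutive. By (L2), every constraint with both ends in $Z$ lies in one of the sets. Each edge term of $c_*$, and each of the other terms of $\Psi$, depends only on the labels in one $U_j$. So Step 1 and Lemma~\ref{lem:dp} complete the proof.
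\end{proof}

\section{Blocks and Staircases}\label{sec:blocks}

In this section we find layered sets whose pinning makes progress. We first arrange each mixed piece along a line.

\begin{lem}\label{lem:blocks}
Let $K$ be a mixed piece of $I$ with an $i$-leg, and let $\lambda=\lambda_i(K)$. Then $K$ has a partition into connected \emph{blocks} $B_1,\dots,B_m$ with the following properties.
\begin{enumerate}[(i)]
\item All $i$-legs end in $B_1$, and all other legs end in $B_m$. Two consecutive blocks are joined by exactly $\lambda$ edges, and there are no other edges between blocks.
\item For each block $B$ there is a set $Z_B\subseteq K$ of at most $4\lambda$ nodes such that, if $I'$ is idle over $I$ and $Z_B$ is pinned in $I'$, then the successor of $K$ is not contained in $B$.
\end{enumerate}
\end{lem}
\begin{proof}
Take the graph formed by $K$ and its legs. Identify the pinned ends of the $i$-legs to a source $z$, and the other pinned ends to a sink, keeping parallel edges. For $X\subseteq K$, let $\partial X$ be the set of edges leaving $X\cup\{z\}$. The minimum of $|\partial X|$ is $\lambda$, and we call the minimizers \emph{tight}. By submodularity, unions and intersections of tight sets are tight. Fix $\lambda$ edge-disjoint \emph{flow paths} from the source to the sink. For tight $X$, the cut $\partial X$ consists of exactly one edge of each flow path.

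Take a maximal chain of tight sets and add $\emptyset$ and $K$ if they are missing. This gives $\emptyset=X_0\subsetneq\dots\subsetneq X_r=K$, where all sets except possibly $X_0$ and $X_r$ are tight. The sets $X_q\setminus X_{q-1}$ are the \emph{atoms}. A flow path leaves each $X_q\cup\{z\}$ once and never returns, so it passes through the atoms in order, possibly skipping some.

A \emph{core} is a connected subset of $K$ that meets all flow paths. The set $K$ is a core. Repeatedly cut off the shortest initial sequence of the remaining atoms whose union contains a core. When the remainder contains no core, append it to the last set cut off. The resulting sets are the blocks.

Let $B=X_q\setminus X_o$ be a block other than $K$. Then at least one of $X_o$ and $X_q$ is tight. An edge in $\partial X_o\cap\partial X_q$ would therefore lie on a flow path that misses $B$. This is impossible, since $B$ contains a core. So no edge or leg jumps over a block, and (i) follows. Since $K$ is connected, each component of $B$ has a neighbor in $K\setminus B$. The connecting edge lies in the cut of a tight set, so the component meets a flow path. Each flow path meets $B$ in a single subpath, which meets a fixed core in $B$. Thus $B$ is connected. If $K$ is the only block, both conclusions are trivial.

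For (ii), let $D=X_q\setminus X_{q-1}$ be the atom at which $B$ was cut off. Let $D^-$ and $D^+$ be the unions of the earlier and the later atoms of $B$. Neither contains a core. Let $F$ be the union of the cuts $\partial X$ over those $X\in\{X_{q-1},X_q\}$ that are tight, and let $Z_B$ be the set of ends of $F$ in $K$.

Suppose that $I'$ is idle over $I$, that $Z_B$ is pinned, and that the successor $K'$ lies in $B$. Then no edge of $F$ is incident with $K'$. By Lemma~\ref{lem:idle}(ii), applied to the flow paths and their initial parts, $K'$ is a core and has an $i$-leg. All edges between $D^-$, $D$, and $D^+$ belong to $F$. Hence $K'\subseteq D$.

As $\lambda_i(I')=\lambda_i(I)$, a node set attaining $\lambda_i(I')$ also attains $\lambda_i(I)$. Its intersection $Y$ with $K$ is therefore tight. A node of $K$ that is pinned in $I'$ lies in $Y$ if and only if its label is $i$. The set $(Y\cup X_{q-1})\cap X_q$ is tight, also when $X_{q-1}=\emptyset$ or $X_q=K$. By the maximality of the chain it equals $X_q$ or $X_{q-1}$.

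In the first case, $X_q$ is tight and $D\subseteq Y$. Take a leg of $K'$ whose label is not $i$. Its pinned end is neither the source nor in $D$. So either the leg lies in $\partial X_q$, or its pinned end lies in $X_{q-1}$, which is then nonempty and tight. Either way the leg belongs to $F$, a contradiction.

In the second case, $X_{q-1}$ is tight and $D\cap Y=\emptyset$. Take an $i$-leg of $K'$. Its pinned end is neither the sink nor in $D$. So either the leg lies in $\partial X_{q-1}$, or its pinned end lies in $K\setminus X_q$, and then $X_q$ is tight. Again the leg belongs to $F$, a contradiction.
\end{proof}

For the rest of this section, let $p\ge1$ be an integer, let $b\le p$, and fix an instance $I$ such that
\begin{equation}\label{eq:critical}
\Lambda(I)<2p,\qquad\tau(I)\ge b,\qquad\text{and deleting any constraint makes }\tau<b.
\end{equation}
By Observation~\ref{obs:clean}, all constraints of $I$ are live. For each mixed piece $K$, fix a leg label $i$ and blocks as in Lemma~\ref{lem:blocks}, listed from left to right. Put $\lambda_K=\lambda_i(K)$, so that $\sum_K\lambda_K<2p$.

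For a leg label $h$ of $K$, the \emph{$h$-side} of $K$ is the left side if $h=i$, and the right side otherwise. All $h$-legs end in the outermost block on the $h$-side. For $v\in K$, let $\pos_h(v)$ be the number of the block of $v$, counted from the $h$-side.

Consider the constraints with both ends in mixed pieces. We say that $(s,t,h)$ \emph{precedes} $(s',t',h)$ if, for a suitable order of the ends, $s$ and $s'$ lie in the same piece, $t$ and $t'$ lie in the same piece, $\pos_h(s)<\pos_h(s')$, and $\pos_h(t)<\pos_h(t')$. This is a strict partial order. A \emph{staircase} is an antichain whose constraints have the same label and join the same two pieces, which may coincide.

\begin{lem}\label{lem:stairs}
The constraints of $I$ with both ends in mixed pieces can be partitioned into fewer than $4p^3$ staircases.
\end{lem}
\begin{proof}
Let $(s_1,t_1,h),\dots,(s_r,t_r,h)$ be an increasing chain, with the ends ordered consistently. By \eqref{eq:critical}, some labeling of cost less than $b$ respects the pins and violates at most the last of these constraints and no other constraint of $I$. Give label $0$ to every node that is not joined to a pinned node by a monochromatic path. This creates no bichromatic edge and no violation. The labeling has at most $p-1$ bichromatic edges. Since $\tau(I)\ge b$, it violates $(s_r,t_r,h)$.

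So $s_r$ and $t_r$ are reached from $h$-legs of their pieces by paths with label $h$. For $j<r$, these paths meet the blocks of $s_j$ and $t_j$. Blocks are connected, and $(s_j,t_j,h)$ is not violated. Hence one of these two blocks contains a bichromatic edge. A block contains at most one $s_j$ and at most one $t_j$. Thus $r-1\le2(p-1)$.

Now group the constraints by their label, their two pieces, and the length of the longest chain ending in them. Each group is a staircase. There are at most $\Lambda(I)<2p$ choices for one mixed piece together with a leg label, fewer than $p$ choices for the other piece, and fewer than $2p$ lengths.
\end{proof}

Fix such a partition, and let $I'$ be idle over $I$. A staircase \emph{survives} in $I'$ if one of its constraints has both ends in mixed pieces of $I'$. We call $I'$ \emph{ripe} if it has a loose constraint or if one of its mixed pieces lies in a single block.

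\begin{lem}[Sweeping]\label{lem:sweep}
Let $I'$ be idle over $I$, have a mixed piece, and have no dead constraint. Then $I'$ has a layered set $Z$ of width $20p$ with the following property. Every $I'_\rho$ that is idle over $I$ is ripe or has fewer surviving staircases than $I'$.
\end{lem}
\begin{proof}
In the block sequence of each mixed piece $K$ of $I$, we grow one \emph{segment} from the left and one from the right. Both start empty. A block, and each node in it, is \emph{swept} once it belongs to a segment.

In step $1$, consider every constraint $(s,t,h)$ of $I'$ such that $t$, but not $s$, lies in a mixed piece of $I'$. Extend the segment opposite to the $h$-side of the piece of $t$ until it contains $t$.

In step $j>1$, consider every constraint $(s,t,h)$ of $I'$ with both ends in mixed pieces of $I'$ such that $s$ was swept before this step and $t$ was not. If $s$ lay in the segment at the $h$-side of its piece, extend the segment opposite to the $h$-side of the piece of $t$ until it contains $t$. Otherwise, extend the segment at the $h$-side of the piece of $t$ until it contains $t$. If there is no such constraint, extend a single segment by one unswept block. We stop when all blocks are swept.

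The last block of a segment that was extended in step $j$ is a \emph{stop block} of that step. The \emph{cells} of step $j$ are its stop blocks and the maximal intervals of the other blocks newly swept in that step. Each step has at most five cells in each piece, and the cells of all steps partition the blocks.

Let $V_0$ be the union of the plain pieces of $I'$. For $j\ge1$, let $V_j$ consist of the nodes of mixed pieces of $I'$ that are first swept in step $j$. Let $Z$ consist of the ends of all edges that lie inside a mixed piece of $I'$ and join different cells. Then (L1) is clear, and the rules of the sweep give (L2). At most $2\lambda_K$ edges join a cell of $K$ to other cells. Hence $|Z\cap V_j|\le10\sum_K\lambda_K\le20p$. After each step the unswept blocks of $K$ form an interval, so at most $2\sum_K\lambda_K\le 4p$ edges join swept to unswept blocks. This proves (L3).

Let $I''=I'_\rho$ be idle over $I$. Each of its mixed pieces lies in a single cell. Among these cells choose one of the earliest step $j$, and let $K''\subseteq K$ be the mixed piece in it. If this cell is a stop block, then $I''$ is ripe. Otherwise, the cell lies strictly between a stop block of step $j$ and the side at which the corresponding segment starts. This stop block contains the end $t$ of a constraint $(s,t,h)$ that caused the extension.

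Suppose that $j=1$. Then $\pos_h(t)<\pos_h(v)$ for all $v\in K''$. So some path from an $h$-leg of $K$ through $K$ to $t$ avoids $K''$. Since the constraint is live in $I'$, the node $s$ is pinned with label $h$ or is reached from an $h$-leg through a plain piece of $I'$. By Lemma~\ref{lem:idle}(ii), all nodes on these paths that are pinned in $I''$ have label $h$. Thus, in $I''$, each of $s$ and $t$ is pinned with label $h$ or lies in a plain piece with an $h$-leg. The constraint is loose, and $I''$ is ripe.

Suppose that $j>1$. Then $(s,t,h)$ belongs to a staircase that survives in $I'$. Let $M$ be the piece of $I$ containing $s$, and let $M''$ be its successor in $I''$. By the choice of $j$, the set $M''$ was unswept before step $j$. If $s$ lay in the segment at the $h$-side, it follows that
\[
\pos_h(s)<\pos_h(u)\quad\text{and}\quad\pos_h(t)<\pos_h(v)\qquad\text{for all }u\in M'',\ v\in K''.
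\]
Otherwise both inequalities are reversed. In either case, every constraint with label $h$, one end in $M''$, and the other in $K''$ precedes $(s,t,h)$ or is preceded by it. So the staircase of $(s,t,h)$ does not survive in $I''$. Mixed pieces only shrink, so the number of surviving staircases has decreased.
\end{proof}

\section{Inequalities of Bounded Pitch}\label{sec:pitch}

We can now state our main result.

\begin{thm}\label{thm:main}
Let $G=(V,E)$ be a graph, $S\subseteq\binom V2$, and $p\ge1$ an integer. Every valid inequality of $\Mcut(G,S)$ of pitch at most $p$ is valid for $R_{4000p^7}(G,S)$.
\end{thm}

We first prove its counterpart for instances.

\begin{lem}\label{lem:main}
Let $p\ge1$ and $0\le k\le p$ be integers, and let $b\le k$. Every instance with $\tau\ge b$ is $(4+3600p^6k,\,b)$-certified.
\end{lem}
\begin{proof}
We use induction on $k$. For $k=0$ the claim follows from $c\succeq_20$. Let $k\ge1$ and $d=4+3600p^6(k-1)$. All instances below have $\tau\ge b$.

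Call an instance \emph{final} if $\Lambda\ge2p$, or if it has neither a mixed piece nor a live constraint. A final instance is $(2,b)$-certified. In the first case this follows from Lemma~\ref{lem:flow}. In the second case, give each piece the label of its legs, or $0$ if it has none. This labeling is feasible, so the bichromatic edges inside $A$ already have weight at least $b$.

A \emph{move} first deletes constraints while keeping $\tau\ge b$. It then chooses a layered set of width $20p$ and passes to an instance $I_\rho$, where $\rho$ is chosen by an adversary. A certificate remains a certificate when deleted constraints are restored. So by Theorem~\ref{thm:layer} and the induction hypothesis, if all outcomes of a move are $(d',b)$-certified with $d'\ge d$, then the instance before the move is $(d'+180p^2,b)$-certified. It therefore suffices to reach a final instance, possibly after a last deletion of constraints, within $20p^4$ moves against every adversary.

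We proceed in phases. At the start of a phase, delete constraints as long as $\tau\ge b$ is preserved. If the resulting instance $I$ is final, we stop. Otherwise it satisfies \eqref{eq:critical}, and we fix its blocks and staircases. The phase lasts as long as the current instance $I'$ is idle over $I$. We move as follows.
\begin{itemize}
\item If $I'$ has a loose constraint, pin its unpinned ends. By Lemma~\ref{lem:idle}, this ends the phase.
\item Otherwise, if a mixed piece of $I'$ lies in a block $B$, pin the unpinned nodes of $Z_B$. There are fewer than $8p$ of them. By Lemma~\ref{lem:blocks}(ii), this ends the phase.
\item Otherwise, delete the dead constraints and pin the set from Lemma~\ref{lem:sweep}.
\end{itemize}
If $I$ has no mixed piece, then it has a loose constraint, and the phase ends with its first move. So Lemma~\ref{lem:sweep} applies whenever the third case occurs.

By that lemma, every move of the third kind, except for the last one of the phase, lowers the number of surviving staircases. By Lemma~\ref{lem:stairs}, a phase thus has at most $4p^3+1\le5p^3$ moves. Each phase increases $\Lambda+\mu$, and an instance that is not final has $\Lambda+\mu<4p$. Hence there are at most $4p$ phases and at most $20p^4$ moves.
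\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a^\T x\ge b$ be valid and of pitch at most $p$. We may assume $b>0$ and, after scaling, $b=p$. Replace nonzero coefficients by $0$ as long as the inequality stays valid. This preserves the bound on the pitch, and on $\R^E_{\ge0}$ the new inequality implies the old one.

Choose an edge $e$ of $\supp(a)$. Since $a_e$ cannot be replaced by $0$, there is a multicut $\delta$ such that $\delta\setminus\{e\}$ has weight less than $b$. So $\delta$ has at most $p$ edges in $\supp(a)$, and these meet every path in $\supp(a)$ between a terminal pair. Also, fewer than $p$ edges have a coefficient strictly between $0$ and $1$. Let $W$ contain one end of each edge of the first kind and both ends of each edge of the second kind. Then $|W|\le3p$.

Apply Lemma~\ref{lem:transfer} with $S'=S$. Each $I^\sigma$ has $\tau(I^\sigma)\ge b^\sigma$ and $b^\sigma\le p$. By Lemma~\ref{lem:main} it is $(4+3600p^7,b^\sigma)$-certified. Since $4+3600p^7+3p\le4000p^7$, the theorem follows.
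\end{proof}

\begin{cor}\label{cor:sep}
Given any graph $G$, any set $S$ of terminal pairs, and a rational point $x$, the valid inequalities of $\Mcut(G,S)$ of pitch at most $p$ can be separated in time $n^{O(p^7)}$ times a polynomial in the encoding length of $x$.
\end{cor}
\begin{proof}
Solve the linear system for the distributions $y_U$ with $d=4000p^7$. If it is feasible, then $x$ satisfies the whole class by Theorem~\ref{thm:main}. Otherwise, a Farkas certificate gives an inequality that is violated by $x$ and valid for $R_d(G,S)\supseteq\Mcut(G,S)$.
\end{proof}

For $p=3$, this covers the cycle inequalities of \cite[Theorems 7.3 and 7.4]{CJN} and their subdivisions, for all cycle lengths at once. An argument of Bienstock and Zuckerberg \cite{BZ06} gives a second consequence. Let $P^{(0)}$ be defined by $x\ge0$ and the \emph{path inequalities}, which require each path between a terminal pair to have $x$-weight at least $1$. Let $P^{(t)}$ be its $t$-th Chv\'atal--Gomory closure.

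\begin{cor}
For all $t\ge0$ and $p\ge1$, we have $(1+1/p)^t\,R_{4000p^7}(G,S)\subseteq P^{(t)}$. Hence, for fixed $t$ and $\varepsilon>0$ and nonnegative weights, one can compute in polynomial time a lower bound on the minimum weight of a multicut that is at least $1-\varepsilon$ times the minimum over $P^{(t)}$.
\end{cor}
\begin{proof}
Path inequalities have pitch $1$, which settles $t=0$. Let $a$ be integral and let $a^\T x\ge\beta$ be valid for $P^{(t)}$. Then $a^\T x\ge\lceil\beta\rceil$ is valid for $\Mcut(G,S)$. If $\lceil\beta\rceil\le p$, Theorem~\ref{thm:main} applies to it. Otherwise $\lceil\beta\rceil\le(1+1/p)\beta$, and the induction hypothesis applies.
\end{proof}

\section{Star and Tree Inequalities}\label{sec:tree}

For the star and tree facets of \cite{CJN}, much smaller values of $d$ suffice. We recall these facets.

Take a star with root $r$ and leaves $v_1,\dots,v_\ell$. If all pairs of leaves are terminal pairs, the \emph{complete $\ell$-star inequality} is $\sum_i x_{rv_i}\ge\ell-1$. If $\ell$ is odd and cyclically consecutive leaves are terminal pairs, the \emph{circular $\ell$-star inequality} is $\sum_i x_{rv_i}\ge(\ell+1)/2$.

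The tree $T_\ell$ arises from the star by attaching, for all $i<j$, a leaf $s_{ij}$ to $v_i$ and a leaf $t_{ij}$ to $v_j$. Its set of terminal pairs $S_\ell$ consists of the pairs $\{s_{ij},t_{ij}\}$. For $\ell>k\ge2$, the \emph{$(\ell,k)$-tree inequality} \cite[Theorem 6.1]{CJN} is
\[
(\ell-k)\sum_ix_{rv_i}+\sum_{i<j}\bigl(x_{v_is_{ij}}+x_{v_jt_{ij}}\bigr)\ge k(\ell-k)+\binom{\ell-k}2 .
\]
In the \emph{subdivided} inequalities, edges are replaced by paths whose edges inherit the coefficient. All of them are valid in every graph that contains their support and their terminal pairs.

\begin{thm}\label{thm:upper}
For every $G$ and $S$, all subdivided circular star inequalities are valid for $R_5(G,S)$. All subdivided complete $\ell$-star and $(\ell,k)$-tree inequalities are valid for $R_{\ell+3}(G,S)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:transfer} with $W=\{r\}$ and with $S'$ the terminal pairs of the inequality. It remains to give sets for Lemma~\ref{lem:dp} that cover the unpinned ends of each edge and each constraint.

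For a circular star, go through $i=1,\dots,\ell$. List the sets consisting of $v_1$, $v_i$, and the unpinned ends of an edge of the $r$-$v_i$-path, in their order along the path. If $i<\ell$, continue with $\{v_1,v_i,v_{i+1}\}$. These sets have at most four nodes.

In the other two cases, add the pairs of $S'$ to the support as edges and delete $r,v_1,\dots,v_\ell$. What remains is a disjoint union of paths. List its nodes path by path, and take the sets consisting of $v_1,\dots,v_\ell$ and at most two consecutive nodes of this list, in order. These sets have at most $\ell+2$ nodes.
\end{proof}

As in Corollary~\ref{cor:sep}, we obtain polynomial separation in arbitrary graphs. The exponent is an absolute constant for circular stars, and it is $O(\ell)$ for complete stars and trees. For trees, this order is optimal among linear relaxations.

\begin{thm}\label{thm:lower}
Fix $\ell\ge3$. Let $R\supseteq\Mcut(T_N,S_N)$ satisfy all $(\ell,\ell-1)$-tree inequalities, and let $R$ be a projection of a polyhedron with $m$ inequalities. Then $m=\Omega\bigl((N/\log N)^\ell\bigr)$ as $N\to\infty$.
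\end{thm}
\begin{proof}
Each $\ell$-subset $C$ of $\{1,\dots,N\}$ determines a copy of $T_\ell$ and an $(\ell,\ell-1)$-tree inequality. Each $X\subseteq\{1,\dots,N\}$ determines the multicut $\{rv_i:i\notin X\}\cup\{v_is_{ij}:i,j\in X,\ i<j\}$. With $z=|C\cap X|$, the slack of this multicut in the inequality is $(z-1)(z-2)/2\le\ell^2$. By the factorization theorem of Yannakakis \cite{Yan}, the slack can be written as $\sum_jf_j(C)g_j(X)$ with at most $m+1$ terms and $f_j,g_j\ge0$. Discard zero terms and scale so that each $g_j$ is the density of a distribution $P_j$ with respect to the uniform distribution of $X$. Then
\[
\sum_jf_j(C)\le\ell^2\qquad\text{and}\qquad\sum_jf_j(C)\,P_j(C\cap X=\emptyset)=2^{-\ell}.
\]

Put $\gamma=2^{-\ell}/(3\ell^2)$ and $\theta=(m+1)/\gamma$. If $\max g_j>\theta$, then $f_j(C)\le\ell^2/\theta$, so these indices contribute at most $\ell^2\gamma$ to the second sum. The indices with $P_j(C\cap X=\emptyset)\le\gamma$ also contribute at most $\ell^2\gamma$. Hence for each $C$ there is an index $j$ with $f_j(C)>0$, $\max g_j\le\theta$, and $P_j(C\cap X=\emptyset)>\gamma$.

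The slack vanishes for $z=1$, so $P_j(C\cap X=\{i\})=0$ for all $i\in C$. With $\chi_Q(X)=(-1)^{|Q\cap X|}$, we get
\[
\gamma<P_j(C\cap X=\emptyset)-P_j(C\cap X=\{i\})=2^{1-\ell}\sum_{Q:\ i\in Q\subseteq C}\Ex_{P_j}\chi_Q .
\]
Thus $C\subseteq D_j$, where $D_j$ is the union of all sets $Q$ with $|Q|\le\ell$ and $\Ex_{P_j}\chi_Q>\gamma$.

We can choose at least $|D_j|/\ell$ of these sets so that each has an element outside the earlier ones. Under the uniform distribution, their functions $\chi_Q$ are independent uniform signs. Under $P_j$, each of these signs has relative entropy at least $\gamma^2/2$ by Pinsker's inequality. The sum of these relative entropies is at most that of $P_j$, which is at most $\ln\theta$. So $|D_j|\le2\ell\gamma^{-2}\ln\theta$. It follows that $\binom N\ell\le(m+1)(2\ell\gamma^{-2}\ln\theta)^\ell$, which gives the claim.
\end{proof}

The tree $T_N$ has $n=N^2+1$ nodes, and the $(\ell,\ell-1)$-tree inequality has pitch $\ell-1$. So for fixed $p\ge2$, any linear relaxation with the property in Theorem~\ref{thm:main} needs size $n^{(p+1)/2-o(1)}$, even on trees.

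\section{Conclusion and Open Problems}

For every fixed pitch, one linear relaxation of polynomial size implies all valid inequalities of the multicut dominant of an arbitrary graph. The best possible exponent lies between $\Omega(p)$ and $O(p^7)$. For the tree inequalities it is linear in $\ell$.

We did not optimize the upper bound. Does $R_{O(p)}(G,S)$ already satisfy all valid inequalities of pitch at most $p$? Our relaxation may also cut off points that satisfy all of these inequalities. This leaves a second question: for fixed $p$, can one decide in polynomial time whether a given point violates a valid inequality whose pitch is itself at most $p$?

\end{document}
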